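# Amplitude and Delay Limits of Recursive Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive compressed sensing, introduced by Freris, Öçal and Vetterli, measures a sparse stream through overlapping windows of length $n$, using cyclic rotations of one $m\times n$ matrix. Its guarantee requires nonzero entries above $8\sigma\sqrt{2\log n}$, where $\sigma^2$ is the noise variance. We determine how far this requirement can be lowered for i.i.d. streams that start from rest and have random signs and magnitudes of bounded ratio. We assume $\kappa$ nonzeros per window on average, $\log n\ll\kappa\ll n$, and $m\sim\mu\kappa\log(n/\kappa)$ for any fixed $\mu>0$.

With unit step and a delay of one window, the critical magnitude for vanishing normalized error is $\sigma y\sqrt{\mu\log(n/\kappa)/n}$, where $y\tanh y=2/\mu$. Above it, a Gaussian matrix and a decoder costing $O(m)$ operations per entry succeed over exponentially long streams. Below it, every matrix of the same power and every decoder fail on streams of constant magnitude. For Gaussian matrices we also find the threshold for each such magnitude distribution and each fixed delay. The minimum delay is an explicit integral whenever it is shorter than one window.

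## I. Introduction

When a stream is sampled through overlapping windows, each entry is measured many times. Recursive Compressed Sensing (RCS) [1] makes these measurements cheap: a rotation of the sensing matrix turns each new measurement into a low-rank update of the previous one. The decoder of [1] solves LASSO in every window, selects a support by voting, and averages least-squares estimates.

Its analysis needs support detection to succeed in individual windows. It therefore inherits from [2] the *dynamic range* condition that nonzero entries exceed $8\sigma\sqrt{2\log n}$. A decoder that combines windows before detecting should tolerate much weaker entries. However, undetected entries interfere with the others in every window they share, and averaging does not remove this interference. Wrong decisions can also propagate along the stream. We find the exact limit imposed by noise, interference and delay together.

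Our results concern the model of Section II-C. The stream is i.i.d., symmetric and starts from rest, its nonzero magnitudes have bounded ratio, and the step is $\tau=o(n)$. Squared magnitudes are written as $Z\cdot2\sigma^2(\tau/n)\log(n/\kappa)$, with $\lambda_0$ the least value of $Z$. The delay $d$ is measured in window lengths. We prove the following.

1. **A sharp threshold for Gaussian matrices.** A deterministic recursion defines a gain $G$. If $\lambda_0G<1$, no decoder has vanishing normalized error. If $\lambda_0G>1$, an explicit decoder does, over $e^{o(\kappa)}$ steps (Theorems IV.3 and IV.5).

2. **The minimum delay.** For $d\le1$, the threshold is at
$$d^*=\int_0^{1/\lambda_0}\Big(1-\frac{8g}{\mu}\,\mathbb E(1-Zg)_+\Big)_+^{-1/2}dg. \tag{1}$$

3. **Optimality over all matrices.** For constant magnitudes, no matrix with $\|\mathbf A\|_F^2\le n$ has a better threshold than the Gaussian one, at any fixed delay. For $d\le1$, constant magnitudes are the hardest case, which gives the best possible dynamic range condition (Corollary IV.8).

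4. **Linear decoding cost.** The decoder takes $O(m)$ operations per entry for every $\mu>0$. This is the order of the encoding cost. The decoding bound in [1] is $O((m^{3/2}n+\kappa^3)/\tau)$.

Sopasakis, Freris and Patrinos [3] accelerated the LASSO step of RCS under the same dynamic range condition, and Asif and Romberg [4] developed homotopy methods for streams. For a single block, Reeves, Xu and Zadik [5] proved an all-or-nothing transition, and Takeuchi derived state evolution [6] and denoising thresholds [7] at sublinear sparsity. Spatially coupled matrices are known to let efficient decoders reach information-theoretic limits [8]–[10]. Those results design the coupling and decode a whole block. Here the encoder is prescribed, it reuses its columns periodically, and both bounds hold at a prescribed finite delay. We know of no earlier sharp threshold for RCS.

Several ideas are borrowed. The decoder combines successive thresholding [11] with decision feedback [12], and its known initial state acts as the seed does in spatial coupling. The lower bound matches a Gaussian information bound against an achievable one, as in the area argument of [5]. Its information identity is in the spirit of Duncan's theorem [13]. The first integral behind (1) plays the role of the potential in [14].

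Section II gives the tools and the model. Section III defines the gain and the decoder. Section IV proves the bounds and evaluates them, and Section V treats long delays and unbounded streams.

## II. Background

### A. Notation

We write $\mathbf a_j$ for column $j\bmod n$ of $\mathbf A$, and say that this column *carries* $x_j$. We write $j\equiv l$ when $x_j$ and $x_l$ share a column. The submatrix on a set $\Omega$ of columns is $\mathbf A_\Omega$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $f\otimes f$ is the map $h\mapsto\langle f,h\rangle f$. We abbreviate $\mathbb E[Z\mathbf 1_{\mathcal E}]$ as $\mathbb E[Z;\mathcal E]$. Logarithms are natural, and $c>0$ denotes constants independent of $n$.

### B. Definitions and Properties

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/m)$ entries. If it has $k\le m$ columns, its singular values lie within $\sqrt{k/m}+\delta$ of $1$ with probability at least $1-2e^{-m\delta^2/2}$ [15].

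We use the following standard bounds [16], with $\delta>0$ fixed.

- A chi-square variable with $k$ degrees of freedom exceeds $(1+\delta)k$ with probability at most $e^{-ck}$.
- (Bernstein) A sum of independent nonnegative terms of size $O(1/\kappa)$, with bounded mean, exceeds its mean by $\delta$ with probability at most $e^{-c\kappa}$.
- (Donsker–Varadhan) For bounded $\phi$, $\mathrm{KL}(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^{\phi}$.

The next lemma is a form of Schur's inequality for entrywise products.

**Lemma II.1 (Cross-talk).** *Suppose $\|\mathbf A_\Omega^\top\mathbf A_\Omega-\mathbf I\|\le\delta$. Take stream indices carried by $\Omega$, at most $q$ per column, and functions $h_j,f_j$ of norm at most $1$. Then the matrix*
$$M_{jl}=\langle h_j,f_l\rangle\big(\langle\mathbf a_j,\mathbf a_l\rangle-\mathbf 1\{j\equiv l\}\big)$$
*has norm at most $q\delta$.*

*Proof.* For unit vectors $\xi,\zeta$, put $H_\omega=\sum_{j\equiv\omega}\xi_jh_j$ and $F_\omega=\sum_{l\equiv\omega}\zeta_lf_l$. Both $\sum\|H_\omega\|^2$ and $\sum\|F_\omega\|^2$ are at most $q$. Moreover,
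$$\xi^\top\mathbf M\zeta=\sum_{\omega,\omega'}(\mathbf A_\Omega^\top\mathbf A_\Omega-\mathbf I)_{\omega\omega'}\langle H_\omega,F_{\omega'}\rangle .$$
Expand the inner products in an orthonormal basis and apply Cauchy–Schwarz. ∎

### C. Setting

Let $n=b\tau$ with $b$ an integer. Cut the stream into blocks $B_t=\{t\tau,\dots,(t+1)\tau-1\}$, and let $J_t=B_{t-b+1}\cup\dots\cup B_t$. The encoder of [1] with step $\tau$ produces
$$\mathbf y^{(t)}=\sum_{j\in J_t}\mathbf a_jx_j+\mathbf w^{(t)},\qquad t\ge0,$$
where the $\mathbf w^{(t)}$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$. The matrix, stream and noise are independent.

We set $x_j=0$ for $j<0$. In [1] the first window is already full, so this convention adds $b-1$ initial measurement vectors. Our decoder needs them. The lower bounds hold with or without them.

For $j\ge0$ the entries are i.i.d. Each is zero with probability $1-p$. Otherwise it equals $\pm\alpha\sqrt Z$ with a fair independent sign, where
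$$\kappa=pn,\qquad L=\log(1/p),\qquad \alpha^2=2\sigma^2L/b .$$
The law of $Z$ is fixed, and its support has minimum $\lambda_0>0$ and maximum $\lambda_1<\infty$. All limits are taken as $n\to\infty$ with
$$p\to0,\qquad \kappa/\log n\to\infty,\qquad b\to\infty,\qquad m/(\kappa L)\to\mu\in(0,\infty).$$
This includes $\tau=1$. It also includes steps for which the sampling rate $m/\tau$ tends to zero. We choose units so that $\alpha=1$.

## III. Recursive Estimation with Fixed Delay

### A. Problem Formulation

Fix $d>0$, and put $N=\lfloor db\rfloor$ and $q=\lceil d\rceil+1$. A decoder has *delay $d$* if it estimates $B_t$ from $\mathbf A$ and $\mathbf y^{(0)},\dots,\mathbf y^{(t+N-1)}$. It knows the model parameters. Delay $d=1$ lets it see all windows containing an entry, as the averaging step of [1] does. For $t\ge b-1$, the normalized error is
$$\mathrm{NE}(t)=\frac{\mathbb E\sum_{j\in J_t}(\hat x_j-x_j)^2}{\kappa\,\mathbb EZ}.$$

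At time $t$, an index $j\in B_{t-i+1}$ has *lag* $i$, and we put $u_j=i/b$. Identify window $t-r+1$ with the interval $((r-1)/b,r/b]$. Let $\chi_u$ be the indicator of $(u-1,u]\cap(0,\infty)$. Then $\chi_{u_j}$ indicates the windows containing $x_j$.

A range of recent measurements thus becomes an $\mathbb R^m$-valued step function $\sum_jf_j\mathbf a_jx_j+\mathbf W$, where $f_j$ is $\chi_{u_j}$ restricted to that range. For a scalar step function $h$ on the range,
$$\langle h,\mathbf W\rangle\sim\mathcal N\big(0,\|h\|^2\mathbf I/(2L)\big).$$
If $j\equiv l$ and $j\ne l$, then $f_j$ and $f_l$ have disjoint supports.

### B. Detection Gain

A *profile* is a nonincreasing function $v:[0,d]\to[0,\infty)$. It describes the undetected power at each lag. On $L^2(0,\infty)$, define
$$\mathcal C_v=\mathrm{Id}+\int_0^dv(u)\,\chi_u\otimes\chi_u\,du,$$
$$\Gamma_v(u)=\langle\chi_u,\mathcal C_v^{-1}\chi_u\rangle=\sup_h\{2\langle h,\chi_u\rangle-\langle h,\mathcal C_vh\rangle\}. \tag{2}$$

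Informally, the best linear estimate of an entry at lag $u$ has variance $1/(2L\Gamma_v(u))$. A zero entry then imitates magnitude $\sqrt z$ with probability about $p^{z\Gamma_v(u)}$, so detection should require $z\Gamma_v(u)>1$. This suggests the recursion
$$V(g)=\frac2\mu\mathbb E[Z;Zg\le1],\qquad\gamma_0=0,\qquad\gamma_{k+1}=\Gamma_{V(\gamma_k)}.$$

**Lemma III.1 (Properties of the gain).**

*(a) $\Gamma_v$ is continuous and nondecreasing, with $\Gamma_v(0)=0$ and $0<\Gamma_v(u)\le1$ for $u>0$. It is nonincreasing in $v$, and $|\Gamma_v-\Gamma_{v'}|\le\|v-v'\|_{L^1}$.*

*(b) The $\gamma_k$ increase to a function $\gamma$ satisfying $\gamma=\Gamma_{V(\gamma)}$.*

*(c) Suppose the windows in use include the newest $N-\beta b-1$, and put*
$$\hat{\mathcal C}_v=\mathrm{Id}+\frac1n\sum_{j\text{ of lag }1,\dots,N}v(u_j)f_j\otimes f_j .$$
*Then $\|\hat{\mathcal C}_v-\mathcal C_v\|$ and $|\langle f_j,\hat{\mathcal C}_v^{-1}f_j\rangle-\Gamma_v(u_j)|$ are $O(\sqrt\beta+b^{-1/2})$, uniformly over these $j$ and over profiles of a given bound.*

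*Proof.* We have $\mathcal C_v\succeq\mathrm{Id}$, $\|\chi_u\|\le1$ and $\|\chi_u-\chi_{u'}\|^2\le2|u-u'|$. These give all of (a) except monotonicity in $u$.

For that, let $h^\delta$ be $h$ shifted right by $\delta$. Then $\langle h^\delta,\chi_{u+\delta}\rangle=\langle h,\chi_u\rangle$, and $\langle h^\delta,\chi_u\rangle=0$ for $u\le\delta$. Since $v$ is nonincreasing, $\langle h^\delta,\mathcal C_vh^\delta\rangle\le\langle h,\mathcal C_vh\rangle$. Now apply (2).

The function $V$ is nonincreasing and left-continuous. By induction, the $V(\gamma_k)$ are profiles and the $\gamma_k$ increase. Dominated convergence and (a) give (b).

For (c), restricting the windows changes each $\chi_{u_j}$ by $O(\sqrt\beta+b^{-1/2})$ in norm. Replacing the integral by a sum costs $O(b^{-1/2})$, because $v$ is monotone. Inversion is $1$-Lipschitz on operators that dominate the identity. ∎

**Definition.** The *gain at delay $d$* is $G=\gamma(d)$.

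### C. The Proposed Algorithm

Suppose $\lambda_0G>1$, which forces $\lambda_0>1$. For a margin $\eta\in(0,1)$, define
$$\tilde\gamma_0=0,\qquad v_k=V\big(\tilde\gamma_k/(1+2\eta)\big),\qquad\tilde\gamma_{k+1}=\Gamma_{v_k}.$$
By induction and left-continuity of $V$, we have $\tilde\gamma_k\le\gamma_k$ and $\tilde\gamma_k\to\gamma_k$ as $\eta\to0$. We may therefore fix $K$ and $\eta$ with $\lambda_0\tilde\gamma_K(d)>1+2\eta$.

Next fix $\beta>0$ so small that this inequality holds throughout $[d-2\beta,d]$, and that the errors in Lemma III.1(c) are eventually at most $\eta/(2\lambda_1)$. Put $b_0=\lceil\beta b\rceil$.

Call an entry *active* if its lag is in $\{1,\dots,N\}$. The oldest $b_0$ active blocks form the current *batch*.

**Algorithm 1.** At times $t=N-1,\ N-1+b_0,\ N-1+2b_0,\dots$, do the following.

1. **Feedback.** Take the newest $N-b_0$ windows and subtract the contributions of all estimates already output. Call the result $\mathbf Y$.

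2. **Averaging.** For active $j$ with $\|f_j\|^2\ge1/\lambda_1$, let $\tilde x_j$ be $\langle\mathbf a_j,\langle f_j,\mathbf Y\rangle\rangle/\|f_j\|^2$, clipped to $[-\sqrt{\lambda_1},\sqrt{\lambda_1}]$.

3. **Support detection.** Start from $\mathcal D_0=\emptyset$. For $k=0,\dots,K-1$ and active $j$, put
$$h_j=\hat{\mathcal C}_{v_k}^{-1}f_j,\qquad\hat\Gamma_j=\langle h_j,f_j\rangle,\qquad T_j=\Big\langle\mathbf a_j,\Big\langle h_j,\mathbf Y-\sum_{l\in\mathcal D_k}f_l\mathbf a_l\tilde x_l\Big\rangle\Big\rangle .$$
Form $\mathcal D_{k+1}$ by adding every $j$ with $\hat\Gamma_j\ge1/\lambda_1$, $|\tilde x_j|\ge\sqrt{\lambda_0}/2$ and $T_j^2\ge(1+\eta)\hat\Gamma_j$.

4. **Output.** On the batch, output $\hat x_j=\tilde x_j\mathbf 1\{j\in\mathcal D_K\}$. Discard the other decisions.

Since $\hat\Gamma_j\le\|f_j\|^2$, step 2 defines every $\tilde x_j$ that is used.

Step 1 omits the oldest $b_0$ windows deliberately. For $j$ in the batch, $x_{j-n}$ then appears in no window in use. An earlier error in the same column therefore cannot echo directly into the output.

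## IV. Analysis

### A. Lower Bounds

We give the decoder side information that reveals each entry at a lag depending on its magnitude. In steady state, the information about newly revealed entries equals the information in the newest measurement.

Choose $0=g_0\le g_1\le\dots\le g_N<\infty$. Put $g_i=0$ for $i<0$ and $g_i=\infty$ for $i>N$. Let $\mathcal G_t$ consist of $\mathbf A$ and the values $x_j\mathbf 1\{x_j^2g_i>1\}$, where $i$ is the lag of $j$ at time $t$. Let $\mathcal Y_t$ denote all measurements up to time $t$.

Fix $t\ge N-1$. From now on, lags refer to time $t+1$. For $j$ of lag $i\in\{1,\dots,N+1\}$, put
$$\Delta_i=\{z:zg_{i-1}\le1<zg_i\},\qquad\xi_j=x_j\mathbf 1\{x_j^2\in\Delta_i\}.$$
The sets $\Delta_i$ partition $(0,\infty)$, and $\mathcal G_{t+1}$ is equivalent to $(\mathcal G_t,\xi)$. Define
$$\bar v_i=\frac{2\kappa L}m\mathbb E[Z;Zg_i\le1],$$
$$\Sigma=\mathrm{Id}+\frac1b\sum_{i=1}^{N+1}\bar v_{i-1}\chi_{i/b}\otimes\chi_{i/b},\qquad\Sigma'=\mathrm{Id}+\frac1b\sum_{i=1}^{N}\bar v_i\chi_{i/b}\otimes\chi_{i/b},$$
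and $\Gamma_i=\langle\chi_{i/b},\Sigma'^{-1}\chi_{i/b}\rangle$.

**Lemma IV.1 (Innovation bound).** *Suppose $\mathbb E\|\mathbf A\|_F^2\le n$ and the law of $\mathbf A$ is invariant under rotation by $\tau$ columns. Then*
$$\sum_jI(\xi_j;\mathcal Y_{t+1}\mid\mathcal G_t)\le\tau pL\sum_{i=1}^{N+1}\Gamma_i\,\mathbb E[Z;Z\in\Delta_i]. \tag{3}$$

*Proof.* The quantity $F_t=I(x;\mathcal Y_t\mid\mathcal G_t)$ involves only the latest $N$ blocks and windows. It is finite, and by invariance $F_t=F_{t+1}$. Expanding $I(x;\mathcal Y_{t+1}\mid\mathcal G_t)$ in two ways gives
$$F_t+I(x;\mathbf y^{(t+1)}\mid\mathcal Y_t,\mathcal G_t)=I(\xi;\mathcal Y_{t+1}\mid\mathcal G_t)+F_{t+1}.$$
The $\xi_j$ are independent given $\mathcal G_t$. Hence the left side of (3) is at most $I(x;\mathbf y^{(t+1)}\mid\mathcal Y_t,\mathcal G_t)$.

Let $\bar{\mathbf Y}$ be the newest $N+1$ windows with the values revealed by $\mathcal G_t$ subtracted. The remaining values $\bar x_j=x_j\mathbf 1\{x_j^2g_{i-1}\le1\}$ are independent and centered, with variance $m\bar v_{i-1}/(2nL)$. The columns of each block have total expected squared norm at most $\tau$. Thus, for every step function $h$,
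$$\mathbb E\|\langle h,\bar{\mathbf Y}\rangle\|^2\le\frac m{2L}\langle h,\Sigma h\rangle .$$

Regard $\Sigma$ and $\Sigma'$ as matrices on these $N+1$ windows. Deleting the row and column of the newest window from $\Sigma$ leaves a matrix of determinant $\det\Sigma'$. So the minimum of $\langle h,\Sigma h\rangle$, over $h$ equal to $b$ on the newest window, is $b\det\Sigma/\det\Sigma'$.

For such $h$, $\langle h,\bar{\mathbf Y}\rangle$ is $\mathbf y^{(t+1)}$ minus a function of $(\mathcal Y_t,\mathcal G_t)$. Since $\sigma^2=b/(2L)$, the Gaussian maximum-entropy bound gives
$$I(x;\mathbf y^{(t+1)}\mid\mathcal Y_t,\mathcal G_t)\le\frac m2\log\frac{\det\Sigma}{\det\Sigma'}\le\frac m2\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\big)=\frac m{2b}\sum_{i=1}^{N+1}(\bar v_{i-1}-\bar v_i)\Gamma_i .$$
The last expression is the right side of (3). ∎

We next relate the left side of (3) to estimation error. Fix $0<\rho<\min(1,\sqrt{\lambda_0})$ and put $\hat\xi_j=\mathbb E[\xi_j\mid\mathcal G_t,\mathcal Y_{t+1}]$. For $z\in\Delta_i$, let $P_z$ be the law of $(\mathcal G_t,\mathcal Y_{t+1})$ given $x_j^2=z$. Let $Q$ be its law given $x_j^2g_{i-1}\le1$, an event of probability at least $1-p$.

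Conditionally on that event, $\xi_j$ is independent of $\mathcal G_t$. Therefore
$$I(\xi_j;\mathcal Y_{t+1}\mid\mathcal G_t)\ge p\,\mathbb E[\mathrm{KL}(P_Z\|Q);Z\in\Delta_i]. \tag{4}$$

Let $\mathcal E'=\{|\hat\xi_j|\ge\rho\}$ and $\pi_j(z)=P_z(\mathcal E')$. Since $\mathbb E\hat\xi_j^2\le\lambda_1p$, we have $Q(\mathcal E')=O(p)$. Suppose another event $\mathcal E$ has $Q(\mathcal E)=O(p^\theta)$ with $0\le\theta\le1$. Donsker–Varadhan with $\phi=L\max(\theta\mathbf 1_{\mathcal E},\mathbf 1_{\mathcal E'})$ gives
$$\mathrm{KL}(P_z\|Q)\ge L\big(\theta P_z(\mathcal E)+(1-\theta)\pi_j(z)\big)-O(1). \tag{5}$$

At lag $N+1$, the difference $x_j-\xi_j$ is known from $\mathcal G_t$. Every decoder with delay $d$ therefore satisfies
$$\mathbb E(\hat x_j-x_j)^2\ge\mathbb E(\hat\xi_j-\xi_j)^2\ge p\,\mathbb E\big[(\sqrt Z-\rho)^2(1-\pi_j(Z));Z\in\Delta_{N+1}\big]. \tag{6}$$
Every block occurs at lag $N+1$ for some $t\ge N-1$. All estimates below are uniform in $t$.

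**Theorem IV.2 (Arbitrary matrices).** *Let $Z\equiv\lambda$ and $s=2\lambda/\mu$. For all matrices with $\mathbb E\|\mathbf A\|_F^2\le n$ and all decoders with delay $d$,*
$$\liminf_n\inf_t\mathrm{NE}(t)\ge1-\lambda\Gamma_s(d),$$
*where $\Gamma_s$ is the gain of the constant profile $s$.*

*Proof.* Take $g_1=\dots=g_N=0$, and first suppose the law of $\mathbf A$ is invariant. Only lag $N+1$ contributes to (3), and $\Gamma_{N+1}\to\Gamma_s(d)$. Combining (3), (4) and (5) with $\theta=0$ shows that the block average of $\pi_j(\lambda)$ is at most $\lambda\Gamma_s(d)+o(1)$. Apply (6) and let $\rho\to0$.

For a general matrix, the minimum error of a block with this side information depends only on its index modulo $b$. A window contains each residue once. Its average error is therefore bounded below by the bound for $\mathbf A$ rotated by a uniformly random multiple of $\tau$. That matrix has an invariant law. ∎

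For Gaussian matrices, linear tests already account for almost all the information allowed by (3). No information is left for detecting the weak entries.

**Theorem IV.3 (Gaussian matrices).** *For a Gaussian matrix, every decoder with delay $d$ satisfies*
$$\liminf_n\inf_t\mathrm{NE}(t)\ge\frac{\mathbb E[Z;ZG<1]}{\mathbb EZ}.$$
*The right side is positive if $\lambda_0G<1$.*

*Proof.* Take $g_i=\gamma(i/b)$ for $i\le N$. By Lemma III.1, both $\Sigma$ and $\Sigma'$ converge in norm to $\mathcal C_{V(\gamma)}$, and $\Gamma_i=\gamma(\min(i/b,d))+o(1)$ uniformly. Hence
$$c\le z\Gamma_i\le1+o(1)\qquad\text{for }z\in\Delta_i\cap[\lambda_0,\lambda_1].$$

Fix $\delta\in(0,1)$, an index $j$ of lag $i$, and such a $z$. Put
$$h=\Sigma'^{-1}\chi_{i/b},\qquad T=\langle\mathbf a_j,\langle h,\bar{\mathbf Y}\rangle\rangle,\qquad\mathcal E=\{T^2\ge(1-\delta/2)z\Gamma_i^2\}.$$
Let $\boldsymbol\Xi$ be $\langle h,\bar{\mathbf Y}\rangle$ with the terms carried by $\mathbf a_j$ removed. Given $x$, it is independent of $\mathbf a_j$ and has law $\mathcal N(0,\varsigma^2\mathbf I/(2L))$, where
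$$\varsigma^2=\|h\|^2+\frac{2L}m\sum_{\omega\not\equiv j}\Big(\sum_{l\equiv\omega}\langle h,f_l\rangle\bar x_l\Big)^2 .$$
The terms indexed by columns $\omega$ are independent and of size $O(1/\kappa)$. Also, $\mathbb E\varsigma^2\le\langle h,\Sigma h\rangle=\Gamma_i+o(1)$. The Bernstein and chi-square bounds give
$$\|\boldsymbol\Xi\|^2\le(1+\delta/2)\,m\Gamma_i/(2L)$$
outside an event of probability $e^{-c\kappa}\le p$.

The removed terms vanish with probability at least $1-qp$. The Gaussian tail bound for $\langle\mathbf a_j,\boldsymbol\Xi\rangle$ now gives $Q(\mathcal E)=O(p^\theta)$, where $\theta=(1-\delta)z\Gamma_i\le1$ for large $n$.

Under $P_z$, with probability $1-O(p)$ the column carries no other unrevealed nonzero entry. Then $T=\|\mathbf a_j\|^2\Gamma_ix_j+\langle\mathbf a_j,\boldsymbol\Xi\rangle$, so $P_z(\mathcal E)\to1$ uniformly.

Insert (4) and (5) into (3), and divide by $\tau pL$. The terms $\theta$ cancel a fraction $1-\delta$ of the right side, which is itself at most $1+o(1)$. Dropping the nonnegative terms $(1-\theta)\pi_j$ at lags $i\le N$ leaves
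$$\frac1\tau\sum_{j\text{ of lag }N+1}\mathbb E[(1-\theta)\pi_j(Z);Z\in\Delta_{N+1}]\le\delta+o(1).$$
If $ZG\le1-\rho$, then $Z\in\Delta_{N+1}$ and $1-\theta\ge\rho-o(1)$. As $\delta$ is arbitrary, the block average of $\mathbb E[\pi_j(Z);ZG\le1-\rho]$ tends to zero. Apply (6) and let $\rho\to0$. ∎

### B. Estimation Error of the Algorithm

Let $\mathbf A$ be Gaussian and $\lambda_0G>1$. Fix a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on the model, $d$, $K$, $\eta$ and $\beta$, but not on $\epsilon$. The exponents $c$ and the required size of $n$ may depend on $\epsilon$.

Consider one step of Algorithm 1. Call an entry *visible* if it occurs in a window in use or is active. Each column carries at most $q$ visible entries. Let $\Omega$ be the set of columns carrying a nonzero visible entry. For round $k$, put
$$R_k=\{j\text{ active}:x_j\ne0,\ x_j^2\tilde\gamma_k(u_j)\le1+2\eta\}.$$
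For $R\subseteq R_k$, using the filters of that round, define
$$\boldsymbol\Xi_j^R=\Big\langle h_j,\sum_{l\in R}f_l\mathbf a_lx_l+\mathbf W\Big\rangle,\qquad T_j^R=\langle\mathbf a_j,\boldsymbol\Xi_j^R\rangle .$$

**Lemma IV.4 (A typical step).** *Put $C_0=4/\beta+7$. With probability at least $1-e^{-c\kappa}$, the following hold.*

1. *There are at most $2q\kappa$ visible nonzeros, and at most $\epsilon^2\kappa$ columns carry more than one.*
2. *$\|\mathbf A_\Omega^\top\mathbf A_\Omega-\mathbf I\|\le\epsilon$. After adding any $C_0\epsilon\kappa$ or fewer columns to $\Omega$, this norm is $O(\sqrt\epsilon)$.*
3. *In each round, $\sum_j\langle\mathbf a_j,\langle h_j,\mathbf W\rangle\rangle^2\le\epsilon^2\kappa$, summed over active $j$ carried by $\Omega$. The same holds with $f_j$ in place of $h_j$.*
4. *For each $k$ and each $R\subseteq R_k$ with at most one index per column, at most $\epsilon^2\kappa$ columns outside $\Omega$ carry an active $j$ with $\hat\Gamma_j\ge1/\lambda_1$ and $(T_j^R)^2\ge(1+\eta/2)\hat\Gamma_j$.*

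*Proof.* Part 1 follows from binomial tails. The expected number of columns with two nonzeros is at most $q^2p\kappa=o(\kappa)$.

For part 2, condition on $x$. All column sets concerned have size $O(\kappa)=o(m)$, and there are at most $\exp(2C_0\epsilon m/\mu)$ enlargements. Apply the singular value bound with $\delta=\epsilon/4$ to $\Omega$, and with $\delta^2=6C_0\epsilon/\mu$ to each enlargement.

For part 3, condition on $x$ and $\mathbf A$. The vector in question is Gaussian of dimension $O(\kappa)$. By Lemma II.1 its covariance has norm $O(1/L)$. The chi-square bound applies, and $1/L\to0$.

For part 4, the variable
$$\varsigma_j^2=\|h_j\|^2+\frac{2L}m\sum_{l\in R_k}\langle h_j,f_l\rangle^2x_l^2$$
has mean $(1+o(1))\langle h_j,\hat{\mathcal C}_{v_k}h_j\rangle=(1+o(1))\hat\Gamma_j$. By Bernstein's inequality and a union bound, $\varsigma_j^2\le(1+\eta/20)\hat\Gamma_j$ for all $k$ and all $j$ with $\hat\Gamma_j\ge1/\lambda_1$, except with probability $e^{-c\kappa}$.

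Fix such an $x$ that also satisfies part 1, and fix $k$ and $R$. Each $\boldsymbol\Xi_j^R$ is an isotropic Gaussian with coordinate variance at most $\varsigma_j^2/(2L)$. Except with probability $e^{-cm}$, all the relevant $j$ have
$$\|\boldsymbol\Xi_j^R\|^2\le(1+\eta/5)\,m\hat\Gamma_j/(2L).$$
Now condition on $\mathbf A_\Omega$ and the noise. The other columns remain independent. Each has the property in part 4 with probability at most $2qp^{1+\eta/4}$. With $\ell=\lceil\epsilon^2\kappa\rceil$, the probability that $\ell$ columns have it is at most
$$\binom n\ell\big(2qp^{1+\eta/4}\big)^\ell\le\big(2eq\,p^{\eta/4}/\epsilon^2\big)^\ell\le e^{-c\kappa L}.$$
Both $m$ and $\kappa L$ are much larger than $\kappa$. A union bound over the at most $K2^{2q\kappa}$ pairs $(k,R)$ finishes the proof. ∎

This event depends only on the stream, matrix and noise. It does not involve earlier decisions, so we may treat their errors as adversarial.

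**Theorem IV.5 (Normalized error).** *Let $\mathbf A$ be Gaussian and $\lambda_0G>1$. Algorithm 1 has delay $d$. For every $\epsilon'>0$ there is $c>0$ such that*
$$\limsup_n\ \sup_{t\le e^{c\kappa}}\mathrm{NE}(t)\le\epsilon'.$$
*In particular, the normalized error vanishes uniformly over any horizon of $e^{o(\kappa)}$ steps.*

*Proof.* Assume the event of Lemma IV.4, and suppose every earlier batch has squared error at most $\epsilon\kappa$. We show that the current batch does too.

*Earlier errors.* The visible past meets at most $1/\beta+1$ batches. Its error vector $e=x-\hat x$ therefore has $\|e\|^2\le(1/\beta+1)\epsilon\kappa$. A false positive has magnitude at least $1/2$, so at most $4(1/\beta+1)\epsilon\kappa$ columns carry a visible past false positive. Call this set $\mathcal B^-$. The vector $e$ is carried by $\Omega\cup\mathcal B^-$. By the remark after Algorithm 1, no column of the current batch is in $\mathcal B^-$.

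*Amplitudes.* The coefficients of $\mathbf Y$ are $x$ on the active entries and $e$ on the past. Distinct entries in one column have disjoint $f_j$. Before clipping, $\|f_j\|^2(\tilde x_j-x_j)$ is therefore a cross-talk term from Lemma II.1 plus noise.

Restricted to indices carried by $\Omega$, the cross-talk from $x$ has squared norm $O(\epsilon^2)O(\kappa)$. That from $e$ has squared norm $O(\epsilon)O(\epsilon\kappa)$. Clipping cannot increase the error. Together with part 3, this gives
$$\sum_{j\text{ carried by }\Omega}(\tilde x_j-x_j)^2=O(\epsilon^2\kappa), \tag{7}$$
where the sum runs over the $j$ for which $\tilde x_j$ is defined.

*Bad columns.* Let $\mathcal B_0$ consist of $\mathcal B^-$, the columns with several visible nonzeros, and the columns of $\Omega$ carrying a $j$ with $|\tilde x_j-x_j|\ge\sqrt{\lambda_0}/2$. We construct increasing sets $\mathcal B_k$ with $|\mathcal B_k\setminus\mathcal B^-|=O(\epsilon^2\kappa)$ such that every active $j$ carried outside $\mathcal B_k$ satisfies
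$$x_j=0\ \Rightarrow\ j\notin\mathcal D_k,\qquad\quad x_j^2\tilde\gamma_k(u_j)>1+2\eta\ \Rightarrow\ j\in\mathcal D_k. \tag{8}$$
This holds for $k=0$. Since $K$ is fixed, we can take $\epsilon$ small enough that $|\mathcal B_k|\le(C_0-2)\epsilon\kappa$ throughout.

Suppose (8) holds for $k$. Let $R$ be the set of nonzero active entries that are outside $\mathcal D_k$ and carried outside $\mathcal B_k$. Then $R\subseteq R_k$, and $R$ has at most one index per column. The residual in round $k$ has coefficient vector $x\mathbf 1_R+e'$, where $e'$ is carried by $\Omega\cup\mathcal B_k$. By (7), clipping and the bound on $e$,
$$\|e'\|^2=O(\epsilon\kappa).$$
We treat two kinds of columns.

*Columns in $\Omega\setminus\mathcal B_k$.* A zero entry here fails the test on $|\tilde x_j|$. If $x_j\ne0$ and $j\notin\mathcal D_k$, then $x_j$ is the only residual coefficient in its column. Thus $T_j-\hat\Gamma_jx_j$ consists of cross-talk and noise. As in (7), its squares sum to $O(\epsilon^2\kappa)$ over these $j$.

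If also $x_j^2\tilde\gamma_{k+1}(u_j)>1+2\eta$, the choice of $\beta$ gives $x_j^2\hat\Gamma_j\ge1+3\eta/2$. Hence $\hat\Gamma_j\ge1/\lambda_1$, and $|\hat\Gamma_jx_j|$ exceeds $\sqrt{(1+\eta)\hat\Gamma_j}$ by a positive constant. The entry also passes the test on $|\tilde x_j|$. All but $O(\epsilon^2\kappa)$ such entries are therefore detected.

*Columns outside $\Omega\cup\mathcal B_k$.* The residual coefficients vanish on such a column, so $T_j=T_j^R+(\mathbf Me')_j$. Apart from the $\epsilon^2\kappa$ columns in part 4, a false positive requires $|(\mathbf Me')_j|\ge c_1$, where $c_1>0$ depends only on $\eta$ and $\lambda_1$.

Take any $\ell\le\lceil\epsilon\kappa\rceil$ columns on which this happens. Part 2 and Lemma II.1 give
$$c_1^2\ell\le O(\epsilon)\|e'\|^2=O(\epsilon^2\kappa).$$
For small $\epsilon$ this excludes $\ell=\lceil\epsilon\kappa\rceil$. So there are only $O(\epsilon^2\kappa)$ such columns in total.

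Adding the exceptional columns of both kinds to $\mathcal B_k$ gives $\mathcal B_{k+1}$ and proves (8).

*Output.* On the batch, $\lambda_0\tilde\gamma_K(u_j)>1+2\eta$. By (8), its support is recovered correctly outside $\mathcal B_K$. The batch avoids $\mathcal B^-$, so (7) and clipping bound its squared error by $O(\epsilon^2\kappa)\le\epsilon\kappa$.

The first step has no earlier errors, so the induction starts. A union bound covers $e^{c\kappa}$ steps with failure probability $e^{-c\kappa}$, after decreasing $c$. On success, each window has squared error at most $(1/\beta+2)\epsilon\kappa$. On failure it is at most $4\lambda_1n$, and $ne^{-c\kappa}\to0$. Choose $\epsilon$ in terms of $\epsilon'$. ∎

### C. Explicit Thresholds

**Theorem IV.6 (Minimum delay).** *Let $d\le1$, and let $d^*\in(0,\infty]$ be given by (1), with $0^{-1/2}=\infty$. Then $d>d^*$ implies $\lambda_0G>1$, and $d<d^*$ implies $\lambda_0G<1$.*

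*Proof.* Here $\chi_u=\mathbf 1_{(0,u]}$. Substituting the primitive of $h$ in (2) identifies $\Gamma_v$ as the diagonal of the Green function of $-\partial^2+v$ on $[0,d]$, with a Dirichlet condition at $0$ and a Neumann condition at $d$. Thus $\Gamma_v=\varphi\psi$, where
$$\varphi''=v\varphi,\qquad\psi''=v\psi,\qquad\varphi(0)=0,\qquad\psi'(d)=0,\qquad\varphi'\psi-\varphi\psi'=1 .$$
It follows that $\Gamma_v$ is $C^1$, that $(\Gamma_v')^2=1+4\Gamma_v\varphi'\psi'$, and that $(\varphi'\psi')'=v\Gamma_v'$ almost everywhere.

Put $U(g)=\int_g^\infty V=\frac2\mu\mathbb E(1-Zg)_+$. Taking $v=V(\gamma)$ and integrating from $u$ to $d$ gives
$$(\gamma')^2=1-4\gamma\,\big(U(\gamma)-U(G)\big). \tag{9}$$
Write $w(g)=1-4gU(g)$, so that $d^*=\int_0^{1/\lambda_0}w_+^{-1/2}$.

If $\lambda_0G\ge1$, then $U(G)=0$ and $\gamma'=\sqrt{w(\gamma)}$. The critical values of $\gamma$ form a null set. Changing variables gives $d\ge\int_0^Gw_+^{-1/2}\ge d^*$. This proves the second claim.

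Now let $d>d^*$. Then $w\ge0$ on $[0,1/\lambda_0]$, and $w=1$ at both endpoints. The function $w(g)-8\lambda_1g^2/\mu$ is concave. At an interior zero $g_*$ we would therefore have $w(g)=O((g-g_*)^2)$, making $d^*$ infinite. So $w>0$.

If $\lambda_0G\le1$, then (9) gives $\gamma'\ge\sqrt{w(\gamma)}$. Hence $d\le\int_0^Gw^{-1/2}\le d^*$, a contradiction. ∎

**Corollary IV.7 (All or nothing).** *Let $Z\equiv\lambda$, $s=2\lambda/\mu$, and $d>0$.*

- *If $\lambda\Gamma_s(d)>1$, the conclusion of Theorem IV.5 holds for a Gaussian matrix.*
- *If $\lambda\Gamma_s(d)<1$, the least normalized error for a Gaussian matrix tends to $1$. For every matrix with $\mathbb E\|\mathbf A\|_F^2\le n$, it stays bounded away from $0$.*

*Proof.* We have $\gamma_1=\Gamma_s$, so $\lambda G>1$ in the first case. In the second, $V(\gamma_1)\equiv s$ by monotonicity, so $\gamma=\gamma_1$. Apply Theorems IV.2 and IV.3, noting that the zero estimate has normalized error $1$. ∎

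**Corollary IV.8 (Dynamic range).** *Let $d\le1$, let $y>0$ solve $y\tanh(dy)=2/\mu$, and put $\lambda^*=\mu y^2/2$.*

- *For every law with $\lambda_0>\lambda^*$, the conclusion of Theorem IV.5 holds for a Gaussian matrix.*
- *For $Z\equiv\lambda<\lambda^*$, no matrix with $\mathbb E\|\mathbf A\|_F^2\le n$ and no decoder with delay $d$ have vanishing normalized error.*

*Proof.* For a constant profile, the Green function gives $\Gamma_s(d)=\tanh(d\sqrt s)/\sqrt s$. Thus $\lambda\Gamma_s(d)=\frac\mu2\sqrt s\tanh(d\sqrt s)$, which is below $1$ exactly when $\lambda<\lambda^*$. This proves the second claim.

For the first, put $s=2\lambda_0/\mu$. Using $\mathbb E(1-Zg)_+\le1-\lambda_0g$ in (1),
$$d^*\le\int_0^{1/\lambda_0}\Big(1-\frac{8g}\mu(1-\lambda_0g)\Big)^{-1/2}dg=\frac1{\sqrt s}\operatorname{artanh}\frac2{\mu\sqrt s}<d .$$
Apply Theorem IV.6. ∎

**Remark (Comparison with [1]).** For $\tau=d=1$, the critical magnitude in the original units is
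$$\sigma\sqrt{2\lambda^*\log(n/\kappa)/n}.$$
This is below $8\sigma\sqrt{2\log n}$ by a factor of order at least $\sqrt n$. The comparison concerns vanishing normalized error. We do not claim exact support recovery at this magnitude. Some values for $d=1$ are:

| $\mu$ | $0.5$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| $\lambda^*$ | $4.005$ | $2.133$ | $1.439$ | $1.191$ |

As $\mu\to\infty$, $\lambda^*\to1$, the threshold for averaging $n$ observations without interference. As $\mu\to0$, $\lambda^*\sim2/\mu$.

### D. Computational Complexity Analysis

We count arithmetic operations after a one-time computation of the $\hat\Gamma_j$ and the factorizations below. Each $f_j$ indicates an interval. The residuals and all inner products with the $f_j$ can therefore be computed by running sums in $O(mn)$ operations per round. Since $\langle h_j,\cdot\rangle=\langle f_j,\hat{\mathcal C}_{v_k}^{-1}\,\cdot\rangle$, it remains to solve $m$ systems with matrix $\hat{\mathcal C}_{v_k}$.

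Let $\mathbf D$ be the invertible difference operator $(\mathbf Dh)_r=h_r-h_{r+1}$, with $h$ extended by zero. Apart from its last row and column, the positive definite matrix $\mathbf D\hat{\mathcal C}_{v_k}\mathbf D^\top$ has nonzero entries only at offsets $0,\pm1,\pm b$. Ordering the other indices by their distance from the nearest multiple of $b$ gives bandwidth $O(q)$. Its Cholesky factor then solves each system in $O(N)$ operations.

A step costs $O(Kmn)$ operations and outputs at least $\beta n$ entries. The cost is therefore $O(m)$ per entry. The constant depends on the fixed parameters, including the distance from the threshold.

## V. Extensions

### A. Long Delays

Let $Z\equiv\lambda$ and $s=2\lambda/\mu$. The shift argument of Lemma III.1 shows that $\Gamma_s(d)$ is nondecreasing as the delay $d$ grows. Differentiating the Fredholm determinant gives
$$\frac{\partial}{\partial d}\log\det\mathcal C_s=s\Gamma_s(d).$$
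Let $\mathcal T_d$ be convolution with $(1-|u|)_+$ on $L^2(0,d)$. Then $\mathrm{Id}+s\mathcal T_d-\mathcal C_s$ is positive semidefinite with trace at most $s/2$. The two log-determinants thus differ by at most $s/2$.

Szegő's limit theorem for truncated convolutions [17] applies to an integrable kernel with nonnegative integrable Fourier transform $\hat k$. It states that $d^{-1}\log\det(\mathrm{Id}+s\mathcal T_d)\to(2\pi)^{-1}\int\log(1+s\hat k)$. By monotonicity,
$$\lim_{d\to\infty}\lambda\Gamma_s(d)=\frac\mu{2\pi}\int_{-\infty}^\infty\log\Big(1+\frac{2\lambda}\mu\,\frac{\sin^2\omega}{\omega^2}\Big)d\omega .$$
If this number exceeds $1$, some fixed delay suffices. If it is below $1$, no fixed delay suffices for any matrix with $\mathbb E\|\mathbf A\|_F^2\le n$.

### B. Streams of Unbounded Length

Theorem IV.5 has an exponential but finite horizon. To handle an infinite stream, clear the encoder's window and restart the decoder every $t_0$ steps, where $b\ll t_0\le e^{o(\kappa)}$. Estimate the at most $N$ unfinished blocks of each segment by zero. They form a vanishing fraction of the stream, so the long-run average normalized error tends to zero. The sampling rate is unchanged.

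## VI. Conclusions and Future Work

For the random streams considered here, we have found the magnitude and delay at which RCS with a Gaussian matrix becomes accurate. A decoder with the same order of cost as the encoder attains this limit. For constant magnitudes, no other matrix of the same power improves it.

We have not treated the boundary case $\lambda_0G=1$. It also remains open whether an efficient decoder can reach the threshold without a known initial state, or keep it forever without restarts. For unequal magnitudes, we do not know whether a designed matrix can shorten the delay (1).
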